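# Robustness Is Not Free on a Single Trajectory: Sharp Limits for Total-Variation Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (RMDPs) with total variation (TV) uncertainty are commonly regarded as no harder to learn than standard MDPs. Jiao and Li (2026) support this view for Markovian data with a Q-learning guarantee, which they compare with a lower bound carried over from the generative model. We determine the minimax sample complexity in their setting.

Consider $S$ states, $A$ actions, discount factor $\gamma$, uncertainty level $\sigma$, and a trajectory with mixing time at most $\tau$ and minimum occupancy probability at least $\mu$. Write $H=1/(1-\gamma)$, $L=\min\{H,1/\sigma\}$ and $B=\min\{\tau,L\}$. For policy evaluation ($A=1$), the number of transitions needed for a small entrywise error $\varepsilon$ is, up to universal constants,

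$$
\frac{H^2B}{\varepsilon^2}\left(1+\frac{\sigma BS}{\log S}+\frac{B^2\log S}{L^2\mu}\right)+\frac{\tau\log S}{\mu}.
$$

For long horizons this is not monotone in $\sigma$. It peaks at $\sigma\asymp1/\tau$, where it exceeds the non-robust complexity by a factor of order $\mu^{-1}\log S$. Even at $\sigma=1-\gamma$, robustness can cost a factor $H/\log^2H$. For $A\ge2$, the complexity is

$$
\frac{H^2}{\mu\varepsilon^2}\min\Big\{L,\frac{\tau}{A\mu}\Big\}+\frac{\tau}{A\mu}
$$

up to one factor of $\log(SA)$. In both cases, the generative-model lower bound carries over only when the trajectory mixes slowly enough.

## 1 Introduction

A policy in reinforcement learning (RL) is often assessed in one environment and deployed in a slightly different one. Robust MDPs account for this by scoring the policy under the worst transition kernel in a neighborhood of the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). A basic statistical question is how much extra data this protection requires.

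For TV neighborhoods and a generative model, it requires none. The minimax sample complexity is $SAH^2L/\varepsilon^2$ up to logarithms, which can only decrease as $\sigma$ grows (Shi et al., 2023). For a single trajectory, Jiao and Li (2026) designed a resampling form of Q-learning that uses

$$
\widetilde O\left(\frac{H^3L}{\mu\varepsilon^2}+\frac{H\tau}{\mu}\right)\tag{1}
$$

transitions. They compare (1) with $H^2L/(\mu\varepsilon^2)$, the generative-model lower bound with $1/\mu$ in place of $SA$. They also observe that (1) never exceeds the bound of Li et al. (2024) for standard Q-learning.

### 1.1 Challenges

On a trajectory, $\mu$ and $\tau$ are properties of the kernel being learned. They restrict the unknown model as well as the data, so a hard instance for the generative model need not be admissible. This leads to the question studied here:

> Given the occupancy and the mixing time of the trajectory, how far can (1) be improved, and is robustness still free at the optimal rate?

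The answer depends on the overall level of the value function, whose error is amplified by $H$. In standard policy evaluation, this level is an average of rewards along the trajectory, and rare states hardly affect it. The worst-case kernel used by Jiao and Li changes this in two ways.

- **Relocation.** It sends mass to a state of minimum value, which the trajectory may seldom visit.
- **Kinks.** It removes mass $\min\{p,\sigma\}$ from a set of high-value states that has probability $p$. This map is not differentiable at $p=\sigma$, and the resulting errors do not average out across states.

### 1.2 Contributions

- For $A=1$, we find the minimax sample complexity up to universal constants, logarithms included (Theorem 1). Relocation and kinks each contribute a term.
- We deduce that TV robustness can make learning polynomially harder, even when $\sigma\le1-\gamma$ (Corollary 1).
- For $A\ge2$, we find the complexity up to one logarithm (Theorem 2). Up to logarithms, the benchmark $H^2L/(\mu\varepsilon^2)$ is a valid lower bound exactly when $\tau\gtrsim A\mu L$. For $A=1$ the condition is $\tau\gtrsim L$.

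### 1.3 Related Works

For standard MDPs, trajectory guarantees in terms of $\mu$ and $\tau$ were proved by Li et al. (2022, 2024). Peng (2026a, 2026b) removed the horizon from their transient terms, and gave matching lower bounds for policy evaluation on specified parameter classes. Our rate at $\sigma=0$ agrees with Peng's evaluation rate when $\tau\gtrsim H$ and is smaller otherwise. For RMDPs, W. Yang et al. (2023) gave a slower trajectory guarantee before Jiao and Li (2026).

With a generative model, Zurek and Chen (2024) obtained bounds governed by the span of the value function. Y. Yang, Chen and Chi (2026) treated robust average-reward MDPs with pair-dependent TV radii. They found a robustness-specific term that appears only below a tolerance threshold. Our threshold $\varepsilon\asymp\sigma HB$ is its discounted counterpart. All their terms carry the same factor $SA$, whereas on a trajectory robustness changes the dependence on $S$ and $\mu$.

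| Work | Data | Problem | Sample complexity |
|---|---|---|---|
| Shi et al. (2023) | generative | TV-robust | $SAH^2L/\varepsilon^2$ |
| Peng (2026a) | trajectory | standard, $A=1$ | $H^3/(\mu\varepsilon^2)+\tau/\mu$ |
| Jiao and Li (2026) | trajectory | TV-robust | $H^3L/(\mu\varepsilon^2)+H\tau/\mu$ |
| **This work** (minimax) | trajectory | TV-robust, $A=1$ | $\frac{H^2B}{\varepsilon^2}\big(1+\sigma BS+\frac{B^2}{L^2\mu}\big)+\frac\tau\mu$ |
| **This work** (minimax) | trajectory | TV-robust, $A\ge2$ | $\frac{H^2}{\mu\varepsilon^2}\min\{L,\frac{\tau}{A\mu}\}+\frac{\tau}{A\mu}$ |

*Table 1: Rates for small $\varepsilon$, with logarithms omitted.*

Several of our tools are classical. The plug-in analysis uses the total-variance idea of Azar et al. (2013). The treatment of kinks follows the approximation and moment-matching method for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; J. Jiao, Han and Weissman, 2018), where logarithmic savings such as $S/\log S$ are familiar.

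**Notation and paper organization.** We write $\mathrm{sp}(V)=\max V-\min V$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant that may change from line to line. Section 2 states the problem and Section 3 describes the estimators. Section 4 gives the results, Section 5 proves them, and Section 6 discusses limitations. The lemmas are proved in the appendix.

## 2 Problem formulation

**Robust MDPs.** The nominal kernel $P$ is unknown, and the reward $r(s,a)\in[0,1]$ is known. The optimal robust Q-function is the unique solution of

$$
Q^\star(s,a)=r(s,a)+\gamma\inf_{p:\ \mathrm{TV}(p,P_{s,a})\le\sigma}pV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a),
$$

where $\mathrm{TV}$ is half the $\ell_1$ distance. Let $\mathcal T$ be the corresponding Bellman operator on value functions. It is a $\gamma$-contraction in $\|\cdot\|_\infty$, and $0\le V^\star\le H$. We use

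$$
H=\frac1{1-\gamma},\qquad L=\frac1{\max\{1-\gamma,\sigma\}},\qquad B=\min\{L,\tau\},\qquad D=\min\Big\{L,\frac{\tau}{A\mu}\Big\}.
$$

**Sampling mechanism.** The learner observes $T$ transitions generated by $P$ and a stationary behavior policy $\pi_{\mathsf b}$ from an arbitrary initial state. Let $\nu$ be the stationary law of the state-action chain, with state marginal $\nu(s)$. Let $t_{\mathsf{mix}}$ be the first time at which this chain is within TV distance $1/4$ of $\nu$ from every start. For $\mu>0$ and an integer $\tau$, call an instance *admissible* if $\min_{s,a}\nu(s,a)\ge\mu$ and $t_{\mathsf{mix}}\le\tau$.

**Goal.** Let $T^\star$ be the least $T$ for which some estimator satisfies $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $3/4$ on every admissible instance. We assume

$$
\gamma\ge\tfrac12,\qquad 0\le\sigma\le\tfrac1{16},\qquad S,\tau\ge C_0,\qquad SA\mu\le c_0,\qquad 0<\varepsilon\le c_0,\tag{2}
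$$

where $C_0$ is a large and $c_0$ a small universal constant. Note that $SA\mu\le1$ holds for every admissible instance.

## 3 Algorithm

### 3.1 Ideal decomposition

For a distribution $p$ and a vector $V$, define the penalty

$$
\psi_p(V)=\int_{\min V}^{\max V}\min\{p(V>u),\sigma\}\,du .
$$

By Lemma 1 below, the worst-case expectation of $V$ around $p$ is $pV-\psi_p(V)$. Let $\psi(V)$ be the vector of penalties for the rows of $P$. When $A=1$, the Bellman equation becomes $V^\star=r-\gamma\psi(V^\star)+\gamma PV^\star$, or equivalently

$$
V^\star=H\big(r-\gamma\psi(V^\star)\big)+\gamma H(PV^\star-V^\star).\tag{3}
$$

The last term has mean zero under $\nu$, and $\psi$ ignores constant shifts. We can therefore first estimate $V^\star$ up to a constant, and then recover the constant by averaging (3) along the trajectory.

### 3.2 Proposed estimators

Each part of an estimator starts where the previous part ended. If the trajectory runs out, the output is arbitrary.

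**Estimator I (any $A$).** Form the empirical kernel $\widehat P$ from the first $n=\lceil CH^2D\log(SA)/\varepsilon^2\rceil$ transitions out of each pair. Return its optimal robust Q-function.

**Estimator II ($A=1$ and $\tau<L/16$).** Put $\eta_j=(3/2)^j\varepsilon L/(8H)$, and let $J$ be the least index with $\eta_J\ge6\tau$. Set

$$
n_j=\Big\lceil\frac{C\tau^2(\log S+j)}{\eta_j^2}\Big\rceil,\qquad
m=\Big\lceil C\Big(\frac{H^2\tau}{\varepsilon^2}+\frac{\tau\log S}{\mu}+\frac{\sigma H^2\tau^2S}{\varepsilon^2\log S}\Big)\Big\rceil .
$$

1. *Value up to a constant.* Set $W_J=0$. For $j=J-1,\dots,0$, do the following.
   - For each $s$, let $\widehat p_s$ be the empirical law of $\tau n_j$ transitions out of $s$. Set $\widehat\psi(s)=\psi_{\widehat p_s}(W_{j+1})$.
   - For each $s$, take the next $n_j$ non-overlapping segments $(s_0,\dots,s_{2\tau})$ with $s_0=s$. Segments for different $s$ may overlap. Let $W_j(s)$ be the average over these segments of
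   $$\sum_{k<2\tau}\gamma^k(r-\gamma\widehat\psi)(s_k)+\gamma^{2\tau}W_{j+1}(s_{2\tau}).$$
2. *Occupancy.* Put $W=W_0$. Let $\widehat\nu$ be the empirical distribution of the next $m$ states.
3. *Average penalty.* For each $s$, collect an independent $\mathrm{Poisson}(m\widehat\nu(s))$ number of transitions out of $s$. Let $N_s(u)$ count those that land in $\{W>u\}$. With $G$ from Lemma 5, set
$$\widehat\Psi=\frac1m\int_{\min W}^{\max W}\sum_sG_{m\widehat\nu(s)\sigma}\big(N_s(u)\big)\,du.$$
4. *Output.* Return $\widehat V=W-\widehat\nu W+H(\widehat\nu r-\gamma\widehat\Psi)$.

If $\varepsilon\ge C_0\sigma H\tau$, we instead set $\widehat\Psi=0$ and drop the last term of $m$.

## 4 Main results

### 4.1 Main results: sample complexity of policy evaluation

**Theorem 1.** *Let $A=1$, assume (2), and define*

$$
R_1=\frac{H^2B}{\varepsilon^2}\Big(1+\frac{B^2\log S}{L^2\mu}\Big)+\frac{\tau\log S}{\mu},\qquad R_2=\frac{\sigma H^2B^2S}{\varepsilon^2\log S}.
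$$

*Then $R_1\lesssim T^\star\lesssim R_1+R_2$. Moreover,*

$$
T^\star\asymp\begin{cases}R_1+R_2,&\varepsilon\le c_0\,\sigma HB,\\ R_1,&\varepsilon\ge C_0\,\sigma HB.\end{cases}
$$

If $\sigma\ge1-\gamma$, the first case covers every $\varepsilon\le c_0$. The second case includes $\sigma=0$. Writing $T^\star(\sigma)$ to show the dependence on $\sigma$, substitution gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\mu H^2\ge\tau^2\log S$ and $\varepsilon\le c_0\sigma HB$. Then $T^\star(0)\asymp H^2\tau/\varepsilon^2$, and*

$$
\frac{T^\star(\sigma)}{T^\star(0)}\asymp
\begin{cases}
1+\dfrac{\sigma\tau S}{\log S}+\dfrac{(\sigma\tau)^2\log S}{\mu},&\sigma\le1/\tau,\\[3mm]
\dfrac{\log S}{\sigma\tau\mu},&\sigma\ge1/\tau.
\end{cases}
$$

**The price of robustness.** In this regime, the cost of standard evaluation depends on neither $S$ nor $\mu$. Robustness brings back both, through kinks and relocation respectively. The price is largest at $\sigma\asymp1/\tau$, where the adversary intervenes about once per mixing time.

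**Small uncertainty levels.** Take $\tau\asymp1$, $\mu\asymp1/S$, $H^2=\tau^2\mu^{-1}\log S$ and $\sigma=1-\gamma$. The generative-model rate and (1) are then the same as at $\sigma=0$. Yet Corollary 1 gives $T^\star(\sigma)/T^\star(0)\asymp H/\log^2H$, and this factor comes entirely from the kinks.

### 4.2 Extension: sample complexity of control

**Theorem 2.** *Let $A\ge2$ and assume (2). Then*

$$
\frac{H^2D}{\mu\varepsilon^2}+\frac{\tau\log S}{A\mu}\ \lesssim\ T^\star\ \lesssim\ \Big(\frac{H^2D}{\mu\varepsilon^2}+\frac{\tau}{A\mu}\Big)\log(SA).
$$

Up to logarithms, the first term of (1) can thus be improved by a factor $HL/D$ and the second by a factor $AH$, and no further. Robustness remains free for control, because the optimal policy may rely on a rarely sampled action even when $\sigma=0$.

The lower bounds in both theorems hold for estimators with unlimited memory that know $r$ and $\pi_{\mathsf b}$.

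## 5 Analysis

### 5.1 Notations

We write $z=(s,a)$ for a pair and $N_T(z)$ for its number of visits in $T$ steps. Squares of vectors are taken entrywise.

The trajectory can be generated by giving each pair its own independent list of i.i.d. next states, read in order of visits. We use this representation throughout, restarting it at stopping times. We analyze the estimators on an infinite trajectory and then bound the length they consume.

### 5.2 Key lemmas

The first three lemmas describe the robust operator and the chain. The minimizer in Lemma 1 is the resampling kernel of Jiao and Li (2026). The bound $\mathrm{sp}(V^\star)\lesssim L$ is due to Shi et al. (2023), and Lemma 3 is a variant of an estimate in Li et al. (2022).

**Lemma 1.** *For all $p,V,W$, we have $\inf_{\mathrm{TV}(p',p)\le\sigma}p'V=pV-\psi_p(V)$. Moreover,*

$$0\le\psi_p(V)\le\sigma\,\mathrm{sp}(V),\qquad|\psi_p(V)-\psi_p(W)|\le\sigma\,\mathrm{sp}(V-W).$$

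**Lemma 2.** *Every admissible instance satisfies $-2\le Q^\star-PV^\star\le1$ and $\mathrm{sp}(V^\star)\le4D$. If $A=1$, then also $\mathrm{sp}(V^\star)\le6\tau$.*

**Lemma 3.** *For $z=(s,a)$, put $h_z=2t_{\mathsf{mix}}/\nu(s)+2/\nu(z)$. From any start,*

$$
\mathbb P\big(\tfrac14T\nu(z)\le N_T(z)\le3T\nu(z)\big)\ge1-4e^{-T/(8h_z)} .
$$

The next three lemmas show how accurately a penalty can be estimated.

**Lemma 4.** *Let $\widehat p$ be the empirical law of $n$ independent samples from $p$. For fixed $V$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$|\psi_{\widehat p}(V)-\psi_p(V)|\lesssim\mathrm{sp}(V)\sqrt{\sigma\ell/n}.$$

**Lemma 5.** *For each $\lambda_0\ge0$ there is a function $G_{\lambda_0}$, depending also on $S$, such that for every $\lambda\ge0$ and $N\sim\mathrm{Poisson}(\lambda)$,*

$$
\big|\mathbb EG_{\lambda_0}(N)-\min\{\lambda,\lambda_0\}\big|\lesssim\sqrt{\lambda_0/\log S},\qquad \mathsf{Var}\,G_{\lambda_0}(N)\lesssim\lambda_0S/\log S.
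$$

**Lemma 6.** *Let $\phi_0\in(0,\pi)$, and let $k$ be an integer with $k\sin\phi_0\ge72$. There are two laws for $X\in[-1,1]$ with the same first $k$ moments, under which the means of $(X-\cos\phi_0)_+$ differ by at least $\sin\phi_0/(36\pi k)$.*

The last lemma reduces lower bounds to questions about coin flips.

**Lemma 7.** *Consider admissible instances that differ only in the rows $P_z=p_zP'_z+(1-p_z)P''_z$ for $z\in\mathcal Z$, where $P'_z,P''_z$ are fixed distributions. Let $\Pi_0,\Pi_1$ be priors on $(p_z)$. Then $T^\star>T$ if the following conditions hold for some $n$.*

1. *Some functional of $V^\star$, 1-Lipschitz in $\|\cdot\|_\infty$, lies more than $\varepsilon$ below a fixed threshold under one prior and more than $\varepsilon$ above it under the other, each with probability at least $0.95$.*
2. *The two mixture laws of an array of $n$ independent $\mathrm{Bernoulli}(p_z)$ flips per $z\in\mathcal Z$ are within TV distance $0.1$.*
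3. *Under $\Pi_0$, we have $\max_{z\in\mathcal Z}N_T(z)\le n$ with probability at least $0.9$.*

### 5.3 Proof of the upper bounds

**Step 1: Estimator I.** Let $\ell=\log(SA)$. By Lemma 3, $C(n/\mu+\tau\ell/(A\mu))$ steps supply the required transitions with probability at least $0.99$. This is the upper bound claimed in Theorem 2, so it remains to bound the error $\mathcal E=\|\widehat Q-Q^\star\|_\infty$.

Put $f=V^\star-\min V^\star\in[0,4D]$. Note that $1\le D\le H$, $\sigma D\le1$ and $D\sqrt{\ell/n}\le1$. Define

$$\xi_z=(\widehat P_z-P_z)f-\psi_{\widehat P_z}(f)+\psi_{P_z}(f).$$

By the Bernstein and Hoeffding inequalities and Lemma 4, the following holds with probability at least $0.99$, for all $z$ and all $M_z$ within TV distance $\sigma$ of $\widehat P_z$:

$$
\xi_z^2\lesssim(\mathsf{Var}_{P_z}f+D)\,\ell/n,\qquad |(M_z-P_z)f^2|\lesssim\sigma D^2+D^2\sqrt{\ell/n}\lesssim D.\tag{4}
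$$

Let $\pi$ be greedy for $\widehat Q$ or for $Q^\star$. In both cases $Q^\star(z)\ge V^\star(s)-2\mathcal E$ for $z=(s,\pi(s))$. Lemma 2 then gives $P_zf\ge f(s)-1-2\mathcal E$, and so

$$
\mathsf{Var}_{P_z}f=P_zf^2-(P_zf)^2\le M_zf^2-f(s)^2+CD(1+\mathcal E).
$$

Let $M$ be any matrix with such rows $M_{s,\pi(s)}$, and put $\Gamma=(I-\gamma M)^{-1}$. This matrix is nonnegative with row sums $H$, and

$$\Gamma(M-I)f^2=(1-\gamma)\Gamma Mf^2-f^2\le16D^2.$$

Let $\xi_\pi$ be the restriction of $\xi$ to the pairs selected by $\pi$. By Cauchy–Schwarz and (4),

$$
\Gamma|\xi_\pi|\le\sqrt{H\,\Gamma\xi_\pi^2}\lesssim H\sqrt{D(1+\mathcal E)\ell/n}.\tag{5}
$$

If $\pi$ is greedy for $\widehat Q$ and $M$ is the empirical worst-case kernel for $V^\star$, then

$$\widehat V-V^\star\le\gamma M(\widehat V-V^\star)+|\xi_\pi|.$$

The same inequality holds for $V^\star-\widehat V$ if $\pi$ is greedy for $Q^\star$ and $M$ is the empirical worst-case kernel for $\widehat V$. Hence (5) bounds $\|\widehat V-V^\star\|_\infty$.

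Since $\mathcal E\le\|\widehat V-V^\star\|_\infty+\|\xi\|_\infty$ and $\|\xi\|_\infty\lesssim D\sqrt{\ell/n}$, the choice of $n$ gives $\mathcal E\le\frac\varepsilon2\sqrt{1+\mathcal E}$. Therefore $\mathcal E\le\varepsilon$.

If $A=1$ and $\tau\ge L/16$, then $B\asymp L\ge D$, and this argument already gives $T^\star\lesssim R_1$. In Steps 2 and 3 we assume $A=1$ and $\tau<L/16$, so that $B=\tau$ and $\sigma\tau\le1/16$.

**Step 2: the value up to a constant.** Define

$$
\Phi(W)=\sum_{k<2\tau}\gamma^kP^k\big(r-\gamma\psi(W)\big)+\gamma^{2\tau}P^{2\tau}W .
$$

Then $\Phi(V^\star)=V^\star$. Since $P^\tau$ contracts spans by a factor $1/2$, Lemma 1 gives

$$
\mathrm{sp}(\Phi(W)-V^\star)\le\big(4\tau\sigma+\tfrac14\big)\mathrm{sp}(W-V^\star)\le\tfrac12\,\mathrm{sp}(W-V^\star).
$$

We show by downward induction that $\mathrm{sp}(W_j-V^\star)\le\eta_j$. For $j=J$ this follows from Lemma 2. If it holds for $j+1$, then $\mathrm{sp}(W_{j+1})\le15\tau$, because $\eta_J\le9\tau$.

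Put $\ell_j=\log S+j+10$. Each of the following bounds fails with probability at most $Se^{-\ell_j}$.

- By Lemma 4, $\|\widehat\psi-\psi(W_{j+1})\|_\infty\lesssim\tau\sqrt{\sigma\ell_j/(\tau n_j)}\le\sqrt{\ell_j/n_j}$.
- For each $s$, the $n_j$ segment returns are i.i.d. by the strong Markov property. They lie in an interval of length $O(\tau)$, since $0\le\widehat\psi\le15\sigma\tau\le1$. Their average is thus within $O(\tau\sqrt{\ell_j/n_j})$ of its mean.

Together these give

$$\|W_j-\Phi(W_{j+1})\|_\infty\lesssim\tau\sqrt{\ell_j/n_j}.$$

The choice of $n_j$ makes the left side at most $\eta_j/8$. Therefore $\mathrm{sp}(W_j-V^\star)\le\frac12\eta_{j+1}+\frac14\eta_j=\eta_j$.

Each segment uses up at most $2\tau$ visits to its starting state. By Lemma 3, stage $j$ therefore lasts $O(\tau n_j/\mu)$ steps, except with probability $8Se^{-n_j/4}$. Over all stages, the failure probabilities sum to less than $0.01$, and the total length is of order

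$$
\sum_j\frac{\tau n_j}{\mu}\lesssim\frac{\tau^3\log S}{\mu\eta_0^2}\asymp\frac{H^2B^3\log S}{L^2\mu\varepsilon^2}.
$$

**Step 3: the constant.** Put $\Psi=\widehat\nu\,\psi(W)$ and $g=PV^\star-V^\star$. Averaging (3) under $\widehat\nu$ and using Lemma 1 gives

$$
\|\widehat V-V^\star\|_\infty\le(1+\sigma H)\eta_0+H|\widehat\nu g|+H|\widehat\Psi-\Psi|.\tag{6}
$$

The first term is at most $\varepsilon/4$. For the second, $\nu g=0$ and $\mathrm{sp}(g)\le3$, so $\|P^kg\|_\infty\le3\cdot2^{-\lfloor k/\tau\rfloor}$. Expanding the square gives $\mathbb E(\widehat\nu g)^2\lesssim\tau/m$.

For the third term, condition on $W$ and $\widehat\nu$. For each $u$, the counts $N_s(u)$ are independent Poisson variables with means $m\widehat\nu(s)P_s(W>u)$. By Lemma 5 and $\sum_s\sqrt{\widehat\nu(s)}\le\sqrt S$, the integrand of $\widehat\Psi$, including the factor $1/m$, has bias and standard deviation $O(\sqrt{\sigma S/(m\log S)})$. Hence

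$$
\mathbb E|\widehat\Psi-\Psi|\lesssim\tau\sqrt{\frac{\sigma S}{m\log S}} .
$$

If instead $\varepsilon\ge C_0\sigma H\tau$ and $\widehat\Psi=0$, the third term is at most $15\sigma H\tau\le\varepsilon/4$. In both cases, Markov's inequality and the choice of $m$ make (6) at most $\varepsilon$ with probability at least $0.9$.

Finally, Lemma 3 and a Poisson tail bound show that the following all hold with probability at least $0.99$: $\widehat\nu\le3\nu$; the Poisson sample size at each $s$ is at most $9m\nu(s)$; and $36m$ further steps supply these samples. This proves the upper bounds in Theorem 1. ∎

### 5.4 Proof of the lower bounds

Put

$$q_0=C_1/\tau,\qquad q=\max\{q_0,\,2\sigma,\,(1-\gamma)/4\}.$$

Each chain below mixes within an absolute constant times $1/q$ or $1/q_0$ steps. We fix $C_1$ so that these times are at most $\tau$. The constants $c_0,C_0$ in (2) are chosen last. Then $q\le1/8$ and $q\asymp1/B$.

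**Step 1: relocation.** Let $A=1$. Take an integer $1\le m\le S/2$ and a number $w\ge2\mu$ with $mw\le1/4$. There are $m$ low states with reward $0$. The other states form a set $\mathcal X$ and have reward $1$.

- From $\mathcal X$, the chain moves to each low state with probability $qw$, and otherwise to a uniform state of $\mathcal X$.
- From low state $i$, it moves to a uniform state of $\mathcal X$ with probability $p_i$, and otherwise stays.

Under $\Pi_0$, every $p_i$ equals $q$. Under $\Pi_1$, one uniformly chosen $p_j$ is lowered to $(1-\alpha)q$, where $\alpha\le1/4$.

Every row dominates $3q/4$ times the uniform law on $\mathcal X$, so $t_{\mathsf{mix}}\lesssim1/q$. The stationary law is uniform on $\mathcal X$, with $\nu(\mathcal X)\ge3/4$ and $\nu(i)=\nu(\mathcal X)qw/p_i$. The instances are therefore admissible.

We seek a solution with value $v$ on $\mathcal X$ and $v-d_i<v$ at state $i$. The adversary then moves mass $\sigma$ from $\mathcal X$ to a state with the largest $d_i$. With $u_i=1/(1-\gamma+\gamma p_i)\asymp1/q$, the Bellman equations read

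$$
\frac{d_i}{u_i}=(1-\gamma)v+\gamma\sigma\max_ld_l=1-\gamma qw\sum_ld_l .
$$

Their solution has all $d_i>0$, so it is $V^\star$. Solving gives

$$
\min V^\star=H\cdot\frac{1}{1+\gamma qw\sum_iu_i}\cdot\Big(1-(1-\gamma+\gamma\sigma)\max_iu_i\Big).
$$

The middle factor lies in $[3/4,1]$. The last equals $\gamma(\min_ip_i-\sigma)\max_iu_i\asymp1$. Passing from $\Pi_0$ to $\Pi_1$ raises $u_j$ by order $\alpha/q$. This lowers the middle factor by order $\alpha w$ and the last by order $\alpha B/L$. Condition 1 of Lemma 7 thus holds with

$$
\alpha=\frac{C\varepsilon}{H(w+B/L)}\le C\varepsilon .
$$

Take $n=\lfloor\log(1+m/100)/(2\alpha^2q)\rfloor$. The $\chi^2$-divergence between the two array laws is

$$
\frac1m\Big[\Big(1+\frac{\alpha^2q}{1-q}\Big)^n-1\Big]\le0.01,
$$

which gives condition 2. Take $T=\lfloor n/(3w)\rfloor$. By Lemma 3, under $\Pi_0$ some low state is visited more than $n$ times with probability at most $4m\exp(-\Omega(nq))$. This is below $0.1$ because $\alpha$ is small. Lemma 7 yields

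$$
T^\star\gtrsim\frac{H^2B\,(w+B/L)^2\log(1+m)}{w\,\varepsilon^2}.
$$

The choices $(m,w)=(1,1/4)$ and $(m,w)=(\lfloor S/2\rfloor,2\mu)$ give the two $\varepsilon$-dependent terms of $R_1$.

**Step 2: kinks.** Let $A=1$ and $\varepsilon\le c_0\sigma HB$. Put $k=\lceil6\log S\rceil$. We may assume

$$
4/S\le\sigma/q\le c/k^2\tag{7}
$$

for a small universal constant $c$. Indeed, if the left inequality fails, then $R_2\lesssim H^2B/\varepsilon^2$. If the right one fails, then

$$R_2\lesssim\frac{\sigma^2H^2B^3S\log S}{\varepsilon^2}\le\frac{H^2B^3\log S}{L^2\mu\varepsilon^2}.$$

Step 1 covers both cases.

*The instances.* One state $x$ has reward $1$. The other $S-1$ states have reward $0$, and $U$ denotes the uniform law on them. The chain starts at $x$.

- From $i\ne x$, it moves to $x$ with probability $p_i$, and otherwise according to $U$.
- From $x$, it moves according to $U$ with probability $q$, and otherwise stays.

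Let $\Delta=C_2k\varepsilon/(\sigma HB)$ for a large universal constant $C_2$. By the choice of $c_0$ and $C_0$, we have $\max\{1,\Delta\}\le k/144$. Let $\bar p$ and $\rho$ be the center and half-width of the interval

$$[p_-,p_+]=\big[\sigma(1-\Delta)_+^2,\ \sigma(1+\Delta)^2\big].$$

Write $\sigma=\bar p+\rho\cos\phi_0$, so that $\rho^2\sin^2\phi_0=(p_+-\sigma)(\sigma-p_-)$. Checking the cases $\Delta\le1$ and $\Delta>1$ gives

$$
\rho\sin\phi_0\ge\sigma\Delta,\qquad\rho\le2\sigma\Delta\max\{1,\Delta\},\qquad\rho^2/\bar p\le4\sigma\Delta^2.\tag{8}
$$

In particular, $k\sin\phi_0\ge72$ and $\rho\le\sigma\Delta k$.

For $\lfloor(S-1)/2\rfloor$ of the states $i\neq x$, put $p_i=\bar p+\rho X_i$, with the $X_i$ drawn independently from one of the two laws in Lemma 6. Put $p_i=\sigma$ for the rest. This defines $\Pi_0$ and $\Pi_1$.

All $p_i\le\sigma k^2\le q$, so every row dominates $qU$ and $t_{\mathsf{mix}}\lesssim1/q$. Also $\nu(i)\ge1/(2S)$, and $\nu(x)\ge\sigma/(4q)\ge1/S$ by (7). The instances are admissible.

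*The values.* Define

$$
\beta=\frac1{S-1}\sum_i(p_i-\sigma)_+,\qquad d=\frac1{1-\gamma+\gamma(q+\sigma+\beta)},\qquad v=\gamma H\beta d .
$$

Let $W'=v+d\,\mathbf 1_x$ and $W=\mathcal TW'$. Direct computation gives

$$W(x)=v+d,\qquad W(i)=\gamma\big(v+(p_i-\sigma)_+d\big),\qquad UW=v.$$

Thus $PW=PW'$ and $\mathrm{sp}(W-W')\le2\rho d$. By Lemma 1,

$$\|\mathcal TW-W\|_\infty=\gamma\|\psi(W)-\psi(W')\|_\infty\le2\sigma\rho d.$$

By contraction and (7),

$$
|UV^\star-v|\le2H\sigma\rho d\lesssim c\,HB\sigma\Delta/k.\tag{9}
$$

By Lemma 6 and (8), the means of $\beta$ under the two priors differ by at least a constant times $\sigma\Delta/k$. The standard deviation of $\beta$ is $O(\sigma\Delta k/\sqrt S)$, which is negligible in comparison for $S\ge C_0$. Moreover, $\partial v/\partial\beta\asymp HB$ on $[0,q]$.

For small $c$, (9) therefore shows that $UV^\star$ is separated under the two priors by a constant times $HB\sigma\Delta/k=C_2\varepsilon$, with probability at least $0.95$ under each. For large $C_2$, this is condition 1 of Lemma 7.

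*The data.* Take $n=\lfloor k/(100\sigma\Delta^2)\rfloor$, which is at least $k$. Put $\lambda=\rho^2/(\bar p(1-\bar p))\le8\sigma\Delta^2$. Relative to $\mathrm{Bernoulli}(\bar p)^{\otimes n}$, the likelihood ratios for the values $X$ and $X'$ have inner product $(1+\lambda XX')^n$. The squared $L^2$ distance between the two mixture densities at one state is therefore

$$
\sum_{j>k}\binom nj\lambda^j\big(\mathbb E_0X^j-\mathbb E_1X^j\big)^2\le4\sum_{j>k}\Big(\frac{en\lambda}{j}\Big)^j\le4\sum_{j>k}4^{-j}.
$$

Hence the full arrays are within TV distance $S2^{-k}\le0.1$.

Take $T=\lfloor n(S-1)/3\rfloor$. For $i\ne x$, the count $N_T(i)$ is stochastically dominated by a $\mathrm{Binomial}(T,1/(S-1))$ variable. Some count thus exceeds $n$ with probability at most $Se^{-n/3}\le1/S$. Lemma 7 gives

$$T^\star\gtrsim\frac{Sk}{\sigma\Delta^2}\asymp R_2.$$

**Step 3: exploration.** Let $A\ge1$, with identical actions and uniform $\pi_{\mathsf b}$. Put $m=\lfloor S/4\rfloor$ and $w=8A\mu$. There are $m$ clusters $\{x_i,y_i\}$, and the other states form the bulk, where the chain starts. The reward is $1$ at each $x_i$ and $0$ elsewhere.

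- From the bulk, the chain enters each cluster with probability $q_0w$, at a uniformly chosen state of that cluster. Otherwise it moves to a uniform bulk state.
- From cluster $i$, it moves to a uniform bulk state with probability $q_0$. Otherwise it moves to $x_i$ with probability $\theta_i\in\{1/4,3/4\}$ and to $y_i$ with probability $1-\theta_i$.

Then $t_{\mathsf{mix}}\lesssim1/q_0$. The bulk has mass $1/(1+mw)\ge1/2$, and each cluster state has mass at least $w/8$. The instances are admissible.

Let $V,V'$ be the values of two instances that differ only in $\theta_i$, and let $\mathcal T'$ be the operator of the second. We have $V(x_i)-V(y_i)=1$. The tail probabilities $P_{x_i}(V>u)$ of the two instances differ only for $u\in[V(y_i),V(x_i))$. There they differ by $(1-q_0)/2$, and both exceed $\sigma$. By Lemma 1,

$$
2\|V-V'\|_\infty\ge|(\mathcal T'V-V)(x_i)|=\gamma(1-q_0)/2\ge1/5 .
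$$

Draw $\theta$ uniformly, and let $T=\lfloor\log m/(100q_0w)\rfloor$. By Markov's inequality, there are at most $\frac12m\log m$ cluster entries with probability at least $0.98$. Entries choose clusters independently and uniformly. By the coupon-collector bound, some cluster is therefore unvisited with probability at least $0.9$.

On that event, flipping $\theta$ at the first unvisited cluster preserves the posterior. No estimate is $\varepsilon$-accurate both before and after the flip, so the failure probability is at least $0.45$. Hence

$$T^\star\gtrsim\frac{\tau\log S}{A\mu}.$$

This completes the proof of Theorem 1.

**Step 4: control.** Let $A\ge2$ and $b=\max\{2\sigma,(1-\gamma)/4,24A\mu q\}$. Then $b\le q$ and $b\asymp1/D$. The states are $x$, $y$ and $S-2$ fillers.

- At $x$, action 1 has reward $1$ and moves to $y$ with probability $b$. The other actions have reward $0$ and move to $y$ with probability $q$. Otherwise the chain stays.
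- At $y$, all rewards are $0$. Action 1 moves to $x$ with probability $p\in\{b,(1+\alpha)b\}$, where $\alpha\le1$. The other actions move to $x$ with probability $3A\mu q\le b/8$ and to a uniform filler with probability $1/20$. Otherwise the chain stays.
- At a filler, every action has reward $1$ and moves to $y$.

At $y$, the behavior policy takes action 1 with probability $2\mu$ and is otherwise uniform over the remaining actions. At all other states it is uniform.

Under this policy, the chain leaves $x$ with probability in $[q/2,q]$. It moves from $y$ to $x$ with probability in $[\frac32A\mu q,7A\mu q]$. From any initial state and for $t\ge1$,

$$\mathbb P(s_t\ne y)\le\tfrac1{20}+(1-q/2)^t+14A\mu.$$

Hence $t_{\mathsf{mix}}\lesssim1/q$ and $\nu(y)\ge0.9$. Flow balance gives mass at least $A\mu$ to $x$ and to each filler, so both instances are admissible.

Put $d=1/(1-\gamma+\gamma(b+p))\ge1/(7b)$ and $v=\gamma H(p-\sigma)d$. Consider the vector that equals $v$ at $y$, $v+d$ at $x$, and $1+\gamma v\in[v,v+1]$ at the fillers. It satisfies the robust Bellman equations for action 1. The other actions are no better at $x$, since $q\ge b$. They are no better at $y$, since

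$$bd/8+1/20\le bd/2\le(p-\sigma)d.$$

This vector is therefore $V^\star$.

As $\partial v/\partial p\asymp H/b$, condition 1 of Lemma 7 holds with $\alpha=C\varepsilon/H$. For $n=\lfloor1/(400\alpha^2b)\rfloor$ flips at $(y,1)$, the $\chi^2$-divergence is below $0.01$, which gives condition 2. For $T=\lfloor n/(20\mu)\rfloor$, condition 3 follows from $\mathbb EN_T(y,1)\le2\mu T$ and Markov's inequality. Thus $T^\star\gtrsim H^2D/(\mu\varepsilon^2)$. Together with Step 3, this proves Theorem 2. ∎

## 6 Discussions

We have determined how far the trajectory guarantee (1) can be improved by any estimator. For control, TV robustness costs at most a logarithmic factor. For evaluation of a fast-mixing chain, it can cost a factor $\mu^{-1}\log S$.

Several questions remain open.

- Theorem 2 leaves a factor $\log(SA)$, and Theorem 1 locates the accuracy threshold $\sigma HB$ only up to a constant.
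- Estimator II needs an upper bound on the mixing time.
- Both estimators store empirical transition distributions. We do not show that their rates are attainable with the $O(SA)$ memory used by Jiao and Li (2026).

## Appendix A: Proof of key lemmas

### A.1 Proof of Lemma 1

For any $p'$,

$$p'V=\min V+\int_{\min V}^{\max V}p'(V>u)\,du.$$

If $\mathrm{TV}(p',p)\le\sigma$, then $p'(V>u)\ge(p(V>u)-\sigma)_+$. Moving the top $\sigma$ of the mass of $p$ to a minimizer of $V$ attains this for all $u\ge\min V$ at once, which proves the formula.

Hence $\psi_p(V)=\max_{p'}(p-p')V$ over the TV ball. The remaining bounds follow from $|(p-p')f|\le\sigma\,\mathrm{sp}(f)$. ∎

### A.2 Proof of Lemma 2

The Bellman equation gives

$$\max V^\star\le1+\gamma\big((1-\sigma)\max V^\star+\sigma\min V^\star\big),\qquad\min V^\star\ge\gamma\min V^\star.$$

Thus $\mathrm{sp}(V^\star)\le1/(1-\gamma+\gamma\sigma)\le L$, and $\psi(V^\star)\le1$. It follows that

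$$Q^\star-PV^\star=r-(1-\gamma)PV^\star-\gamma\psi(V^\star)\in[-2,1].$$

Let $P_{\mathsf b}$ be the state kernel under $\pi_{\mathsf b}$. Its $t_{\mathsf{mix}}$-th power contracts spans by a factor $1/2$. Telescoping gives, for every $f$,

$$
\mathrm{sp}(f)\le2t_{\mathsf{mix}}\,\mathrm{sp}(f-P_{\mathsf b}f).\tag{10}
$$

For $A=1$, this gives $\mathrm{sp}(V^\star)\le6\tau$.

For general $A$, the vector $f$ of mean hitting times of a state $s$ satisfies $f-P_{\mathsf b}f=1-\mathbf 1_s/\nu(s)$ and $f(s)=0$. By (10),

$$
\max f\le2t_{\mathsf{mix}}/\nu(s)\le2\tau/(A\mu).\tag{11}
$$

Since $V^\star\ge P_{\mathsf b}V^\star-2$, the process $V^\star(s_t)-2t$ is a supermartingale. Stopping it at a maximizer of $V^\star$ gives $\mathrm{sp}(V^\star)\le4\tau/(A\mu)$. ∎

### A.3 Proof of Lemma 3

Excursions from $s$ are i.i.d. with mean length $1/\nu(s)$. By Wald's identity, the mean time from reaching $s$ to using action $a$ there is at most $1/\nu(z)$. Together with (11), this shows that the vector $f$ of mean hitting times of $z$ satisfies $0\le f\le h_z$.

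Let $K$ be the state-action kernel, so that $f-Kf=1-\mathbf 1_z/\nu(z)$. For $u=1\pm f/(2h_z)$, the variable

$$\frac{u(z_T)}{u(z_0)}\prod_{t<T}\frac{u(z_t)}{Ku(z_t)}$$

has mean one, and its first factor is at least $1/2$. Since $u(z)=1$,

$$
\log\frac{u}{Ku}\ge1-\frac{Ku}{u}=\pm\frac1{2h_z}\Big(\frac1u-\frac{\mathbf 1_z}{\nu(z)}\Big).
$$

As $1/2\le1/u\le2$, the two signs give

$$
\mathbb E\exp\frac{T/2-N_T(z)/\nu(z)}{2h_z}\le2,\qquad\mathbb E\exp\frac{N_T(z)/\nu(z)-2T}{2h_z}\le2.
$$

Markov's inequality finishes the proof. ∎

### A.4 Proof of Lemma 4

Let $\widehat x$ be the frequency of an event of probability $x$ in $n$ trials. The binary relative entropy of $y$ from $x$ is at least $(\sqrt y-\sqrt x)^2$, so Chernoff's bound gives

$$\mathbb P\big(|\sqrt{\widehat x}-\sqrt x|>t\big)\le2e^{-nt^2}.$$

The map $y\mapsto\min\{y^2,\sigma\}$ is $2\sqrt\sigma$-Lipschitz. At each level $u$, the error in the integrand of $\psi$ therefore has sub-Gaussian norm $O(\sqrt{\sigma/n})$. The claim follows by integrating over $u$ and using the triangle inequality for this norm. ∎

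### A.5 Proof of Lemma 5

Given $N$, let $Y\ge0$ be such that $Y^2$ is chi-square with $2N+1$ degrees of freedom. By the Poisson mixture representation of the noncentral chi-square law, $Y$ is distributed as $|\theta+Z|$, where $\theta=\sqrt{2\lambda}$ and $Z$ is standard normal. The target is $F(\theta)=\min\{\theta^2/2,\lambda_0\}$, which is even and $\sqrt{2\lambda_0}$-Lipschitz.

Fix a smooth even function $\zeta$ supported on $[-1,1]$ with $\zeta(0)=1$, and put $\omega_0^2=\frac12\log S$. Let $\kappa_0$ and $\kappa$ be the functions with Fourier transforms $\zeta(\omega/\omega_0)$ and $\zeta(\omega/\omega_0)e^{\omega^2/2}$. Define

$$G_{\lambda_0}(N)=\mathbb E\big[(F*\kappa)(Y)\mid N\big].$$

Since $F*\kappa$ is even, the mean of $G_{\lambda_0}(N)$ is $\mathbb E(F*\kappa)(\theta+Z)=(F*\kappa_0)(\theta)$. As $\int\kappa_0=1$, the bias is at most

$$\sqrt{2\lambda_0}\int|x\kappa_0(x)|\,dx\lesssim\sqrt{\lambda_0}/\omega_0.$$

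The variance is at most the squared Lipschitz constant of $F*\kappa$, hence at most $2\lambda_0\|\kappa\|_1^2$. By Cauchy–Schwarz and Plancherel's theorem,

$$
\|\kappa\|_1^2\lesssim\int(1+x^2)\kappa(x)^2\,dx\lesssim\omega_0^3e^{\omega_0^2}\lesssim S/\log S.\qquad∎
$$

### A.6 Proof of Lemma 6

Let $\mathcal F(\phi)=\sin^2(k\phi/2)/(k\sin^2(\phi/2))$ be the Fejér kernel, and put $c_j=1-|j-2k|/k$. On $[-\pi,\pi]$, define

$$
g(\phi)=\mathcal F(\phi-\phi_0)\cos\big(2k(\phi-\phi_0)\big)=\sum_{k<j<3k}c_j\cos\big(j(\phi-\phi_0)\big).
$$

Then $\int|g|\le2\pi$, and $g$ is orthogonal to $\cos^i\phi$ for $0\le i\le k$. Its positive and negative parts thus have the same mass, at most $\pi$. Normalize them to probability densities for $\phi$, and set $X=\cos\phi$. The two laws of $X$ have the same first $k$ moments.

Let $F(\phi)=(\cos\phi-\cos\phi_0)_+$. Two integrations by parts give, for $j>k$,

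$$
\int F(\phi)\cos j\phi\,d\phi=\frac{e_j-2\sin\phi_0\cos j\phi_0}{j^2},\qquad e_j=\int_{-\phi_0}^{\phi_0}\cos\phi\cos j\phi\,d\phi,
$$

where $|e_j|\le2/k$. Since $F$ is even and $\sum_jc_j=k$,

$$
-\int Fg\ \ge\ \frac{\sin\phi_0}{9k^2}\sum_jc_j(1+\cos2j\phi_0)-\frac2{k^2}\ \ge\ \frac{\sin\phi_0}{18k}-\frac2{k^2}\ \ge\ \frac{\sin\phi_0}{36k}.
$$

The middle inequality uses

$$\Big|\sum_jc_j\cos2j\phi_0\Big|\le\mathcal F(2\phi_0)\le\frac1{k\sin^2\phi_0}\le\frac k2.$$

Dividing by the common mass proves the lemma. ∎

### A.7 Proof of Lemma 7

Couple the two arrays so that they agree with probability at least $0.9$. Generate both trajectories with the same auxiliary randomness, using the $i$-th flip of $z$ at the $i$-th visit to $z$ for $i\le n$. By condition 3, the first $T$ transitions agree with probability at least $0.8$. The two error probabilities of any test between the priors therefore sum to at least $0.8$.

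If $T^\star\le T$, we could threshold the functional in condition 1 at the estimate $\max_a\widehat Q(\cdot,a)$. The errors of this test would sum to at most $2(0.25+0.05)=0.6$, a contradiction. ∎
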